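# A SHORT CONVERGENCE PROOF FOR THE SUBGRADIENT-BASED CONVEX APPROXIMATIONS METHOD IN DC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Gu, Xiao and Zhang for their inexact convex approximations method for DC programs with DC constraints. The proof rests on one inequality between function values. At the current iterate it gives descent; normalized and passed to the limit, it gives stationarity. We assume feasible iterates, a Lipschitz gradient for the smooth term, bounded and uniformly positive definite metrics, small relative errors, and initial step sizes bounded away from zero. Accumulation points are then Fritz John points, and they are stationary when the limiting convex approximation has a Slater point. Examples show that three points of the original statement must be read as the original proof uses them, and not literally.

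*Mathematics Subject Classification.* Primary: 90C26; Secondary: 49M05, 90C46.

*Key words and phrases.* DC programming, convex approximation, stationary point, Fritz John point, convergence.

## 1. Introduction

Throughout, $\mathcal X$ is a Euclidean space and $K\subseteq\mathcal X$ is closed and convex. Our subject is the DC program

$$
\begin{aligned}
\min\quad & f(x)=f_0(x)+f_1(x)-f_2(x)\\
\text{s.t.}\quad & G(x):=g(x)-h(x)\le 0,\quad x\in K.
\end{aligned}\tag{1}
$$

Here $f_0$ is continuously differentiable, while $f_1$, $f_2$ and the components of $g,h:\mathcal X\to\mathbb R^p$ are finite convex functions. The feasible set is denoted by $\Phi$.

Gu, Xiao and Zhang [2] treat (1) by Algorithm ISCA, which linearizes $f_0$, $f_2$ and $h$, solves a convex subproblem inexactly, and performs an Armijo line search. Their main result [2, Theorem 3.7] has three parts: the objective decreases, the search directions vanish along convergent subsequences, and accumulation points satisfying a constraint qualification are stationary. We reprove all three parts.

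### 1.1. The hypotheses

We take the hypotheses in the form in which the proof in [2] uses them. This differs from the printed wording in three places.

- **(a)** The constraint qualification is printed as nonemptiness of the relative interior of the linearized feasible set. The proof uses a point of $\operatorname{int}K$ at which all linearized constraints hold strictly. We need such a point only in $K$.
- **(b)** The proof uses feasibility of the iterates. This is automatic when the initial step sizes are at most $1$. We allow larger ones, provided that the iterates stay feasible.
- **(c)** The bounds on $\langle d,M^kd\rangle$ are printed for $d\in K$, but are applied to search directions, which need not lie in $K$. We state them for $d\in\mathcal X$.

In each case the literal statement is false, as Section 4 shows.

### 1.2. Earlier proofs

The proof in [2] works with subgradients. It shows that the directions vanish by a contradiction argument on normalized directions. It then extracts convergent sequences of subgradients and bounds the multipliers by a second contradiction argument, which involves the active constraints and an interior point of $K$. Finally it takes limits in a set-valued inclusion.

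We know of no other proof for Algorithm ISCA, but related methods have been analyzed along two lines.

The first line approximates the feasible points of the limiting subproblem by feasible points of the actual subproblems, and then invokes the existence theorem for Lagrange multipliers. The closest result is that of Lu [5, Theorem 3.4], who treats exact subproblems by means of Robinson's error bound. Pang, Razaviyayn and Alvarado [7] use convex combinations with a Slater point.

The second line bounds the multipliers of the subproblems. Tran Dinh and Diehl [9, Theorem 2] assume such a bound. Yu, Pong and Lu [11, Theorem 3.2] prove one by contradiction for smooth constraints, and Liu, Zhang and Yang [4] obtain one from a uniform Slater condition. See also [1].

### 1.3. The present proof

We convert the inexactness test at once into an inequality between function values, valid at every point of $K$. Evaluating it at the current iterate gives descent. We then scale its multipliers into the unit simplex and take one limit. The resulting inequality, evaluated at the accumulation point and at the Slater point, gives stationarity.

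The steps that carry the weight in both lines above thus disappear. We neither approximate feasible sets nor bound multipliers, and we use no error bound, multiplier existence theorem, or limit of normal cones. The only auxiliary sequence from which a subsequence is extracted lies in a simplex.

The separate ingredients are known. Lagrangian inequalities of this kind are used for descent in [9, Lemma 2] and [11, Lemma 2.4]. Limits are taken in function values in [5]. The step size estimate is the standard one of Tseng and Yun [10], and its main step is also in [2, Lemma 3.5]. Normalizing multipliers before a limit is the classical device of McShane [6], and Fritz John guarantees for a proximal point method are given by Jia and Grimmer [3]. Our contribution is to combine them so that one inequality carries the argument.

Section 2 records the standard facts that we use. Section 3 describes the method and contains the whole proof. Section 4 gives the examples.

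## 2. Preliminaries

We write $\partial$ for the subdifferential of convex analysis. The normal cone to $K$ at $x\in K$ is
$$N_K(x)=\{\eta:\langle\eta,z-x\rangle\le0\ \text{ for all } z\in K\}.$$
Finite convex functions on $\mathcal X$ are continuous [8, Corollary 10.1.1].

**Definition 2.1.** The function $f_0$ is $LC^1$ with constant $L\ge0$ if $\nabla f_0$ is $L$-Lipschitz.

Integrating the gradient of such a function along a segment gives

$$
f_0(x+d)-f_0(x)\le\langle\nabla f_0(x),d\rangle+\tfrac L2\|d\|^2. \tag{2}
$$

We also need the sum rule [8, Theorem 23.8], in the following form.

**Lemma 2.2.** *Let $\phi_0,\dots,\phi_p:\mathcal X\to\mathbb R$ be convex and let $\mu_0,\dots,\mu_p\ge0$. If $\bar x$ minimizes $\sum_i\mu_i\phi_i$ over $K$, then $0\in\sum_i\mu_i\partial\phi_i(\bar x)+N_K(\bar x)$.*

## 3. The method and its convergence

### 3.1. Optimality conditions

**Definition 3.1.** A point $\bar x\in\Phi$ is a *Fritz John point* of (1) if there is a nonzero $(\mu_0,\mu)\in\mathbb R_+\times\mathbb R^p_+$ such that $\langle\mu,G(\bar x)\rangle=0$ and

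$$
0\in\mu_0\big(\nabla f_0(\bar x)+\partial f_1(\bar x)-\partial f_2(\bar x)\big)+\sum_{i=1}^p\mu_i\big(\partial g_i(\bar x)-\partial h_i(\bar x)\big)+N_K(\bar x). \tag{3}
$$

It is a *stationary point* if this holds with $\mu_0>0$, or equivalently with $\mu_0=1$.

This is the stationarity of [2, Definition 3.1], written out with the expressions used there for the subdifferentials of $f$ and $G_i$.

Given $y\in\mathcal X$, $v\in\partial f_2(y)$ and $V=(V_1,\dots,V_p)$ with $V_i\in\partial h_i(y)$, put $Vd=(\langle V_i,d\rangle)_{i=1}^p$ and

$$
\begin{aligned}
m_{y,v}(z)&=\langle\nabla f_0(y)-v,\,z-y\rangle+f_1(z)-f_1(y),\\
G_{y,V}(z)&=g(z)-h(y)-V(z-y),\\
\Phi_y(V)&=\{z\in K: G_{y,V}(z)\le0\}.
\end{aligned}
$$

These functions are convex in $z$, with $m_{y,v}(y)=0$ and $G_{y,V}(y)=G(y)$. Since $G\le G_{y,V}$, the convex set $\Phi_y(V)$ lies in $\Phi$.

### 3.2. Algorithm

The method of [2] is the following. We abbreviate $m^k=m_{x^k,v^k}$, $G^k=G_{x^k,V^k}$ and $\Phi^k=\Phi_{x^k}(V^k)$.

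**Algorithm ISCA**

**Step 0.** Fix $\sigma,\rho\in(0,1)$ and $x^0\in\Phi$, and let $k=0$.

**Step 1.** Pick $v^k\in\partial f_2(x^k)$, $V^k_i\in\partial h_i(x^k)$ for $i=1,\dots,p$, a tolerance $\varepsilon_k\in(0,1)$, and a self-adjoint positive definite operator $M^k$.

**Step 2.** Minimize $m^k(x^k+d)+\frac12\langle d,M^kd\rangle$ subject to $x^k+d\in\Phi^k$ approximately. That is, find $d^k$ with $x^k+d^k\in\Phi^k$ and

$$
\operatorname{dist}\big(0,S_k(x^k+d^k)\big)\le\varepsilon_k\|d^k\|. \tag{4}
$$

Here $S_k(y)$ is the union of the sets

$$
\nabla f_0(x^k)-v^k+\partial f_1(y)+\sum_{i=1}^p\lambda_i\big(\partial g_i(y)-V^k_i\big)+N_K(y)+M^k(y-x^k)
$$

over all $\lambda\in\mathbb R^p_+$ with $\langle\lambda,G^k(y)\rangle=0$.

**Step 3.** Put $\Delta^k=m^k(x^k+d^k)$ and pick $\alpha^0_k>0$. Let $\alpha_k$ be the first $t$ in the list $\alpha_k^0,\alpha_k^0\rho,\alpha_k^0\rho^2,\dots$ for which

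$$
f(x^k+td^k)-f(x^k)\le\sigma t\Delta^k, \tag{5}
$$

and put $x^{k+1}=x^k+\alpha_kd^k$.

**Step 4.** Stop if $x^{k+1}=x^k$. If not, increase $k$ and return to Step 1.

If $x^k\in\Phi$, then both $x^k$ and $x^k+d^k$ lie in the convex set $\Phi^k\subseteq\Phi$. Hence all iterates are feasible when every $\alpha_k^0\le1$.

As in the proof of [2, Theorem 3.7], we consider runs that do not stop, so that $d^k\ne0$ for all $k$.

**Assumption 1.** There are $0<\underline\nu\le\bar\nu<\infty$ such that $\underline\nu\|d\|^2\le\langle d,M^kd\rangle\le\bar\nu\|d\|^2$ for all $k$ and all $d\in\mathcal X$.

The next lemma is the only place where the test (4) is used.

**Lemma 3.2.** *Let Assumption 1 hold, and let $x^k\in\Phi$, $d^k\neq0$ and $2\varepsilon_k\le\underline\nu$. Then there are $\lambda^k\in\mathbb R^p_+$ and $r^k\in\mathcal X$ with $\|r^k\|\le2\bar\nu\|d^k\|$ such that*

$$
m^k(z)+\langle\lambda^k,G^k(z)\rangle\ \ge\ \Delta^k+\langle r^k,x^k+d^k-z\rangle\qquad\text{for all } z\in K. \tag{6}
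$$

*Moreover,*

$$
\Delta^k\le-\tfrac14\underline\nu\|d^k\|^2. \tag{7}
$$

*Proof.* Let $y=x^k+d^k$. By (4), whether or not the distance is attained, some $w\in S_k(y)$ has $\|w\|\le\frac34\underline\nu\|d^k\|$. Then $r^k:=M^kd^k-w$ satisfies
$$\|r^k\|\le2\bar\nu\|d^k\|,\qquad \langle r^k,d^k\rangle\ge\tfrac14\underline\nu\|d^k\|^2 .$$

By the definition of $S_k$, there are $\lambda^k\ge0$ with $\langle\lambda^k,G^k(y)\rangle=0$ and $\eta\in N_K(y)$ such that $-r^k-\eta$ is a subgradient of $m^k+\langle\lambda^k,G^k\rangle$ at $y$. This function has the value $\Delta^k$ at $y$, and $\langle\eta,z-y\rangle\le0$ for $z\in K$. So the subgradient inequality gives (6).

At $z=x^k$, the left side of (6) is $\langle\lambda^k,G(x^k)\rangle\le0$. Thus $\Delta^k\le-\langle r^k,d^k\rangle$, which gives (7). $\square$

**Lemma 3.3.** *Suppose in addition that $f_0$ is $LC^1$ with constant $L$, and let $\tau=(1-\sigma)\underline\nu/(\underline\nu+2L)$. Then the line search terminates, and $\alpha_k\ge\min\{\alpha_k^0,\rho\tau\}$.*

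*Proof.* Let $0<t\le\tau$, so that $t\le1$ and $2Lt/\underline\nu\le1-\sigma$. Apply (2) to $f_0$, convexity to $f_1$, and the subgradient inequality to $f_2$. Together with (7), this gives

$$
f(x^k+td^k)-f(x^k)\le t\Delta^k+\tfrac L2t^2\|d^k\|^2\le\Big(1-\frac{2Lt}{\underline\nu}\Big)t\Delta^k\le\sigma t\Delta^k .
$$

So every $t\le\tau$ passes (5). Either $\alpha_k=\alpha_k^0$, or $\alpha_k/\rho$ was rejected and therefore exceeds $\tau$. $\square$

### 3.3. Convergence analysis

**Theorem 3.4.** *Let $\{x^k\}$ and $\{d^k\}$ come from an infinite run of Algorithm ISCA with all $x^k\in\Phi$, which is automatic if all $\alpha_k^0\le1$. Let Assumption 1 hold, let $f_0$ be $LC^1$, and let $2\varepsilon_k\le\underline\nu$ for all $k$ and $\inf_k\alpha_k^0>0$.*

*(i) For every $k$, we have $f(x^{k+1})-f(x^k)\le\sigma\alpha_k\Delta^k\le0$.*

*(ii) If $\{x^k\}$ has a convergent subsequence, then $\Delta^k\to0$ and $d^k\to0$ along the whole sequence.*

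*(iii) If $(\bar x,V,v)$ is an accumulation point of $\{(x^k,V^k,v^k)\}$, then $\bar x$ is a Fritz John point of (1). If moreover $G_{\bar x,V}(\hat x)<0$ componentwise for some $\hat x\in K$, then $\bar x$ is a stationary point.*

*Proof.* (i) Combine (5) and (7).

(ii) By (i), $f(x^k)$ is nonincreasing. It converges along a subsequence, so it converges, and (i) gives $\alpha_k\Delta^k\to0$. Since $\inf_k\alpha_k>0$ by Lemma 3.3, we get $\Delta^k\to0$. Then $d^k\to0$ by (7).

(iii) The vectors $(1,\lambda^k)/s_k$, where $s_k=1+\sum_i\lambda_i^k\ge1$, lie in the unit simplex of $\mathbb R^{p+1}$. Choose a subsequence along which $(x^k,V^k,v^k)\to(\bar x,V,v)$ and these vectors converge to a point $(\mu_0,\mu)$ of the simplex. By continuity, $\bar x\in\Phi$, $v\in\partial f_2(\bar x)$ and $V_i\in\partial h_i(\bar x)$.

Fix $z\in K$, divide (6) by $s_k$, and take the limit along the subsequence. The right side tends to $0$ by (ii) and $\|r^k\|\le2\bar\nu\|d^k\|$. Hence

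$$
\mu_0\,m_{\bar x,v}(z)+\langle\mu,G_{\bar x,V}(z)\rangle\ge0\qquad\text{for all } z\in K. \tag{8}
$$

At $z=\bar x$, the left side of (8) equals $\langle\mu,G(\bar x)\rangle\le0$. Therefore $\langle\mu,G(\bar x)\rangle=0$, and $\bar x$ minimizes the left side over $K$. Lemma 2.2 now gives (3), so $\bar x$ is a Fritz John point.

If $G_{\bar x,V}(\hat x)<0$, then (8) at $z=\hat x$ shows that $\mu_0=0$ would force $\mu=0$, which is impossible in the simplex. So $\mu_0>0$, and $\bar x$ is stationary. $\square$

Theorem 3.4 contains [2, Theorem 3.7], read as in Subsection 1.1. It adds convergence of the whole sequence $\{d^k\}$ in (ii) and the Fritz John conclusion in (iii), and it allows $K$ to have empty interior. Part (iii) applies to every accumulation point of $\{x^k\}$, because subgradients of finite convex functions are bounded on bounded sets [8, Theorem 24.7].

## 4. Examples

The following examples show that none of the readings (a)–(c) can be replaced by the literal one. In all of them, $p=1$ and $f_1=f_2=0$. In the first two, $\mathcal X=K=\mathbb R$, $M^k=\underline\nu=\bar\nu=1$ and $\varepsilon_k=1/2$, and the subproblems are solved exactly.

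**Example 1 (a nonempty relative interior is not enough).** Take $f_0(x)=x$, $g=0$, $h(x)=x^2$, $\alpha_k^0=1$ and $x^0=1$. For $x^k\in(0,1]$, the subproblem minimizes $d+d^2/2$ subject to $d\ge-x^k/2$. So $d^k=-x^k/2$, and the unit step passes (5). Thus $x^k=2^{-k}\to0$ and $V^k\to0$.

The limiting set $\Phi_0(0)=\mathbb R$ has nonempty interior. Yet $0$ is not stationary, since $f'(0)=1$ and $G'(0)=0$. It is only a Fritz John point.

**Example 2 (the iterates must be feasible).** Take $f_0(x)=-x-x^2/2$, $g(x)=x-1$, $h=0$, $\sigma=3/4$, $\alpha_k^0=2$ and $x^0=0$.

At $x^0=0$ we get $d^0=1$ and $\Delta^0=-1$. The step $t=2$ passes (5), because $-4\le-3/2$. At the infeasible point $x^1=2$ we get $d^1=-1$ and $\Delta^1=3$. The step $t=2$ passes again, because $4\le9/2$.

The iterates therefore alternate between $0$ and $2$. The Slater condition holds, but $\Delta^1>0$, $|d^k|=1$ for all $k$, and $0$ is not stationary. All three parts of the theorem fail.

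**Example 3 (Assumption 1 cannot be restricted to $d\in K$).** Take $K=[1,2]\times[0,1]\subset\mathbb R^2$, $f_0=0$, $g=-1$, $h=0$, $M^k=\operatorname{diag}(1,1/4)$, $\varepsilon_k=1/4$, $\alpha_k^0=1$ and $x^0=(1,0)$. The bounds of Assumption 1 hold for $d\in K$, with $\underline\nu=1/2$ and $\bar\nu=1$.

The directions $d^k=(0,(-1)^k)$ satisfy (4), since $M^kd^k\in S_k(x^k+d^k)$ has norm $1/4$. The unit step passes (5). The iterates alternate between $(1,0)$ and $(1,1)$ with $\|d^k\|=1$, so part (ii) fails.
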